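# Recovering Linear Numerical Methods at Every Resolution from a Single Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Brownian motion prior, the posterior mean of an integral is the trapezoidal rule, however many nodes are used. Diaconis asked which other classical methods are Bayes rules. The general constructions available so far select a new prior for each discretization, so refining the computation changes the prior belief. In this work, we require one proper prior with full support to reproduce a method at all resolutions. Our starting point is the recovery prior of Pförtner et al., which makes the range and the null space of a projection independent. We extend it to infinitely many projections whose data need not be nested. This allows us to (1) *characterize the linear methods with nested data that are Bayes rules*, for arbitrary linear tasks; (2) *recover Simpson's rule for every number of panels*, which is possible with full support in $C^r[0,1]$ exactly when $r\le2$; and (3) *recover Gauss quadrature of every order*, for any weight, from a prior under which the Gauss nodes are also the unique optimal design of each size. For Gauss–Legendre and Romberg quadrature, a second construction lets us prescribe the posterior variances.

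## 1 Introduction

A numerical method estimates an unknown quantity from finitely many computed values. Probabilistic numerics treats this as statistical inference, with the posterior mean as the estimate and the posterior variance as a measure of its error. The standard example goes back to Sul'din (1959): conditioning Brownian motion on function values yields the trapezoidal rule.

**Classical methods as Bayes rules.** Diaconis (1988) asked whether other standard procedures arise in this way. Oates and Sullivan (2019, Section 2.3) report a positive answer for an individual linear cubature rule and record the general question as open. We take up the question for linear methods, and we ask for three properties that Brownian motion with a Gaussian initial value has.

- **(R1)** *Propriety.* The prior is a probability measure, and no limit of priors is taken.
- **(R2)** *Full support.* No open set of problem instances is ruled out. Without this, a point mass at zero would explain every linear method.
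- **(R3)** *Independence of the budget.* The same prior reproduces the method at every resolution.

Known constructions for Gauss quadrature and for general cubature rules give up (R3), and usually (R1) or (R2) as well (see Section 3.5). Yet (R3) is what makes the outputs at different resolutions conditional distributions of one model.

**Recovery as a decoupling problem.** Pförtner, Steinwart, Hennig and Wenger (2022) turn a method of weighted residuals into a posterior mean by making two components of the prior independent: one in the trial space, and one that the method does not observe. Their prior depends on the discretization. To achieve (R3), we must carry out infinitely many such decouplings within one covariance. These interfere with each other when the data are not nested, as for successive Gauss rules. We remove the interference by an elimination procedure. Its corrections may be indefinite, but they can be absorbed by the variance already assigned to coarser levels.

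**Contribution.** For linear methods whose data are nested and determine the instance in the limit, we answer Diaconis's question under (R1)–(R3) by a necessary and sufficient condition (Theorem 3.1). This also classifies the methods of weighted residuals with nested, dense trial spaces (Corollary 3.2). For a scalar quantity of interest, we construct recovery priors without nested data (Theorem 4.3). We use them to settle the question for Simpson's rule (Theorem 3.4) and for Gauss quadrature (Theorem 3.5). In the latter case we recover the nodes as well as the weights.

## 2 Background

### 2.1 Linear Numerical Methods

Let $\mathbb B$ and $\mathbb Y$ be real separable Banach spaces, and let $S\colon\mathbb B\to\mathbb Y$ be a bounded linear *quantity of interest*. A *linear method* consists of continuous linear surjections $L_n\colon\mathbb B\to\mathbb R^{N_n}$, the *data*, and estimates $A_n\colon\mathbb B\to\mathbb Y$ that are linear functions of $L_n$, for $n\ge1$. We write
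$$E_n:=S-A_n,\qquad \mathbb Z_n:=\bigcap_{m\ge n}\ker E_m .$$
Thus $\mathbb Z_n$ contains the instances on which the method is exact from stage $n$ on. The data are *nested* if $\ker L_{n+1}\subset\ker L_n$ for all $n$, and *complete* if $\bigcap_n\ker L_n=\{0\}$. For quadrature we write $Ig=\int g\,\mathrm d\nu$ and $Q_n$ in place of $S$ and $A_n$.

**Definition 2.1.** A *prior* is a $\mathbb B$-valued random variable $f$ with $\mathbb E\|f\|<\infty$. It *recovers* the method if
$$\mathbb E[Sf\mid L_nf]=A_nf\quad\text{almost surely, for every } n .$$
The method is *recoverable* if some prior with full support in $\mathbb B$ recovers it.

For scalar $S$, recovery means that every $A_n$ is the Bayes rule for squared error loss.

### 2.2 Gaussian Priors

For Gaussian priors we also allow $\mathbb B$ to be a separable Fréchet space, such as a space of entire functions. A centered Gaussian prior recovers a method if $E_nf$ and $L_nf$ are uncorrelated for every $n$. They are then independent, so for scalar $S$,
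$$Sf\mid L_nf\ \sim\ \mathcal N\big(A_nf,\operatorname{Var}E_nf\big).$$
All our priors come from the following standard construction.

**Lemma 2.2.** *Let $(\beta_a)$ be a countable family with dense span in a separable Fréchet space, and suppose $\sum_ap(\beta_a)<\infty$ for every continuous seminorm $p$. Let $(\xi_a)$ be centered and jointly Gaussian, with a covariance matrix $\Gamma$ that is bounded on $\ell^2$ and satisfies $\Gamma\succeq\frac12\mathrm{Id}$. Then $f=\sum_a\xi_a\beta_a$ is centered Gaussian with full support. For continuous linear functionals $\ell,\ell'$,*
$$\operatorname{Cov}(\ell f,\ell'f)=\sum_{a,b}\Gamma_{ab}\,\ell(\beta_a)\ell'(\beta_b),\qquad \operatorname{Var}\ell f\ge\frac12\sum_a\ell(\beta_a)^2 .$$

*Proof.* The series converges almost surely, since $\mathbb E\sum_a|\xi_a|p(\beta_a)<\infty$ for each $p$. The series for $\ell f$ also converges in $L^2$, which gives Gaussianity and both formulas. The support is a closed linear subspace (Bogachev, 1998, Theorem 3.6.1). Every $\ell\ne0$ has positive variance, so the support is the whole space by the Hahn–Banach theorem. ∎

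## 3 Recovering a Method at Every Resolution

We begin with methods that keep all their data, and then turn to the classical quadrature families. The proofs are in Appendix A.

### 3.1 Methods with Nested Data

With nested data, recoverability can be decided without reference to probability. Every data vector must be consistent with an instance on which the method never errs again, and such instances must be dense.

**Theorem 3.1 (Nested Data).** *For a linear method with nested and complete data, the following are equivalent.*

1. *The method is recoverable.*
2. *A centered Gaussian prior with full support recovers it.*
3. *$L_n\mathbb Z_n=\mathbb R^{N_n}$ for every $n$, and $\bigcup_n\mathbb Z_n$ is dense in $\mathbb B$.*

*The implication from 3 to 2 does not require completeness.*

In particular, non-Gaussian priors explain no additional methods of this kind.

A method of weighted residuals has a trial space $\mathbb V_n$ on which the tested equation $L_n$ is bijective. It estimates the whole solution, so that $S=\mathrm{id}$ and $A_n=P_n:=(L_n|_{\mathbb V_n})^{-1}L_n$.

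**Corollary 3.2 (Weighted Residuals).** *Suppose that $\mathbb V_1\subset\mathbb V_2\subset\cdots$ have dense union. Then $(P_n)$ is recoverable if and only if its data are nested.*

Petrov–Galerkin hierarchies with nested test spaces are therefore recoverable, with no symmetry or coercivity assumption. Polynomial interpolation at the Chebyshev points of all orders is not recoverable, although each stage separately is a posterior mean. Condition 3 can also fail for a convergent method with nested data.

**Example 3.3 (Running Averages).** Let $x_1,x_2,\dots$ be distinct and dense in $[0,1]$, and let $Q_ng=n^{-1}\sum_{i\le n}g(x_i)$ on $C[0,1]$. If $g\in\mathbb Z_n$, then $g(x_{m+1})=(m+1)Q_{m+1}g-mQ_mg=Ig$ for all $m\ge n$, so $g$ is constant. Hence equal-weight integration along a fixed Monte Carlo or quasi-Monte Carlo sequence is not recoverable.

### 3.2 Case Study: Simpson's Rule

Let $T_n$ be the trapezoidal rule with $n$ equal panels on $[0,1]$. Simpson's rule is $Q_n=(4T_{2n}-T_n)/3$, and its data are the values at $j/(2n)$ for $0\le j\le 2n$. These grids overlap without being nested.

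**Theorem 3.4 (Simpson's Rule).**

1. *There is a centered Gaussian process with entire sample paths and full support in $C^2[0,1]$ that recovers $Q_n$ for every $n\ge1$, with positive posterior variance.*
2. *Every prior on $C^3[0,1]$ that recovers all $Q_n$ satisfies $f'''(0)=f'''(1)$ almost surely.*

*Consequently, for integer $r\ge0$, Simpson's rule is recoverable on $C^r[0,1]$ if and only if $r\le2$.*

For smooth $g$, the leading term of Simpson's error is a multiple of $n^{-4}(g'''(1)-g'''(0))$. A Bayesian with a smooth prior can thus use Simpson's rule at every resolution only by being certain that this term vanishes.

### 3.3 Recovery of Gauss Quadrature

Let $\nu$ be a positive measure on $\mathbb R$ with infinite support and finite moments of all orders. Let $\pi_n$ be its monic orthogonal polynomial of degree $n$. The Gauss rule $Q_n$ has the zeros of $\pi_n$ as nodes and is exact on $\Pi_{2n-1}$, the polynomials of degree at most $2n-1$. Since this method prescribes where to evaluate, a Bayesian account of it should explain the nodes too.

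**Theorem 3.5 (Gauss Quadrature).** *There are numbers $\sigma_n>0$ and a centered Gaussian process $f$ with the following properties. Its paths are entire and $\nu$-integrable, and it has full support in $C^r[a,b]$ for all $r$ and all $a<b$. Moreover, for every $n\ge1$:*

1. *Given the values of $f$ at the zeros of $\pi_n$, the integral $If$ has law $\mathcal N(Q_nf,\sigma_n^2)$.*
2. *Every rule $Q\ne Q_n$ with at most $n$ real nodes and arbitrary real weights satisfies $\mathbb E(If-Qf)^2>\sigma_n^2$.*

Under a Gaussian prior, adaptive node selection and nonlinear processing do not reduce the minimal mean squared error for a fixed number of evaluations (Traub et al., 1988, Chapter 6). So $Q_n$ is optimal among these algorithms as well.

The mean squared error of a rule also equals its squared worst-case error in the reproducing kernel Hilbert space of the prior (Ritter, 2000). Hence, for each $\nu$, *one strictly positive definite kernel has the Gauss rule as its unique optimal $n$-point rule for every $n$.*

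### 3.4 Prescribing the Posterior Variance

The variances in the last two theorems are chosen to decrease rapidly, and we have no useful lower bound on them. If continuous paths suffice and the nodes need not be optimal, we can instead choose the variances in advance. We can then also condition on all evaluations made at earlier stages.

Let $\nu$ be a nonatomic probability measure on a compact metric space $D$. Let $Q_n$ be probability measures with finite supports $X_n$, such that $Q_ng\to Ig$ for all $g\in C(D)$. Put $Y_n:=X_1\cup\dots\cup X_n$ and $Y_0:=\emptyset$. Then $\theta_n:=Q_n(Y_{n-1})$ is the weight that stage $n$ places on old nodes.

**Theorem 3.6 (Prescribed Variances).** *Suppose that $\theta_n<1$ for all $n$ and $\limsup_n\theta_n<\frac12$. Let $r_n$ decrease strictly to zero, with $\sum_n\sqrt{r_n-r_{n+1}}<\infty$. Then there is a centered Gaussian prior with full support in $C(D)$ such that*
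$$If\mid f(Y_n)\ \sim\ \mathcal N(Q_nf,r_n)\qquad\text{for every }n .$$
*The same holds with $X_n$ in place of $Y_n$.*

**Corollary 3.7.** *Theorem 3.6 applies to the Gauss–Legendre rules of all orders and to the diagonal Romberg rules, normalized to mass one. One may take $r_n=n^{-2\alpha}$ for any $\alpha>\frac12$, or $r_n=\rho^n$ for any $\rho\in(0,1)$.*

Since the sets $Y_n$ are nested, the posterior formula remains valid at any finite stopping time of the data. It therefore covers automatic integrators that raise the order until successive estimates agree.

### 3.5 Related Work

Spline methods are Bayes rules under fixed priors by the correspondence of Kimeldorf and Wahba (1970). There the method is derived from a given norm, whereas we start from the method. Mahsereci and Karvonen (2026) survey Bayesian quadrature.

Karvonen and Särkkä (2017) recover polynomial rules from finite-rank kernels that depend on the rule and give zero posterior variance. Karvonen, Oates and Särkkä (2018) recover any cubature rule with nonzero weights and obtain positive variance, using an improper prior that again depends on the rule. Polynomial rules also arise as limits for increasingly flat kernels (Larkin, 1970; O'Hagan, 1991; Minka, 2000). Karvonen and Särkkä (2020) prove that the optimal rules for the Gaussian kernel on an interval, if unique, tend to the Gauss rule in this limit, for each fixed $n$. Theorem 3.5 shares with that work the idea that low degrees should dominate the covariance, but it gives exact equality for all $n$ at once. For the Chebyshev weight, a cosine substitution links the Gauss rule to the periodic rectangle rule, whose optimality in periodic Sobolev classes is classical (Žensykbaev, 1981).

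Our construction builds on the recovery prior of Pförtner et al. (2022). The sufficiency part of Theorem 3.1 iterates it. The resulting expansion into independent levels resembles the Lévy–Ciesielski series and the gamblets of Owhadi (2017). Steinwart (2024) uses martingale convergence to study Gaussian conditioning in Banach spaces, and we use the same tool for our necessary conditions. To our knowledge, no prior satisfying (R1)–(R3) was previously known for Simpson's rule or for Gauss–Legendre quadrature.

## 4 Recovery Priors for Non-Nested Data

Theorems 3.4 and 3.5 rest on a general construction. By Corollary 3.2, nested trial spaces with non-nested data prevent recovery of the whole solution. A scalar quantity of interest leaves much more freedom.

**Assumption 4.1.** The space $\mathbb B$ is a separable Fréchet space and $\mathbb Y=\mathbb R$. There are subspaces $\mathbb V_1\subset\mathbb V_2\subset\cdots$ with dense union $\mathbb V$ such that, for every $n$,

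- (a) $E_n$ vanishes on $\mathbb V_n$;
- (b) $L_n\mathbb V_n=\mathbb R^{N_n}$;
- (c) $E_n$ does not vanish on $\mathbb V_{n+1}$.

For example, polynomial spaces verify the assumption on $C[a,b]$ for any sequence of interpolatory rules with strictly increasing degrees of exactness.

**Notation.** By (b), we can fix linear maps $P_n\colon\mathbb B\to\mathbb V_n$ with $L_nP_n=L_n$. By (c), we can choose $v_n\in\mathbb V_{n+1}$ with $E_nv_n=1$. The vector $\psi_n:=v_n-P_nv_n$ satisfies
$$\psi_n\in\mathbb V_{n+1},\qquad L_n\psi_n=0,\qquad E_n\psi_n=1,\qquad E_m\psi_n=0\quad(m>n).\tag{4.1}$$
Let $\mathbb W:=\mathbb V\cap\mathbb Z_1$. Subtracting multiples of $\psi_{n-1},\dots,\psi_1$ in turn shows that
$$\mathbb V_n\subset\mathbb W+\operatorname{span}\{\psi_1,\dots,\psi_{n-1}\}.\tag{4.2}$$
Tensor products are algebraic. Tensors act on functionals by $(u\otimes v)\ell:=\ell(v)u$.

The covariance $\psi_n\otimes\psi_n$ is correct for stage $n$, but it can correlate the error of an earlier stage with that stage's data. The following procedure removes these correlations.

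> **Algorithm 1 (Decoupling at level $n$).** Set $C\leftarrow\psi_n\otimes\psi_n$. For $m=n-1,\dots,1$, set $g\leftarrow CE_m$ and
> $$C\leftarrow C-P_mg\otimes\psi_m-\psi_m\otimes P_mg-(E_mg)\,\psi_m\otimes\psi_m .$$
> Return $C_n:=C$.

**Lemma 4.2.** *We have $C_n=\psi_n\otimes\psi_n+D_n$ with a symmetric $D_n\in\mathbb V_n\otimes\mathbb V_n$. The vectors $h_{nm}:=C_nE_m\in\mathbb V$ vanish for $m>n$. For all $m$, they satisfy $L_mh_{nm}=0$ and $E_mh_{nm}=\delta_{nm}$.*

The tensors $C_n$ need not be positive semidefinite. A suitably weighted sum of them nevertheless gives a covariance.

**Theorem 4.3 (Simultaneous Recovery Prior).** *Under Assumption 4.1, there is a sequence $(z_i)$ in $\mathbb W$ with the following property. Let $\sigma_1,\sigma_2,\ldots>0$ be chosen successively, each below a positive threshold that depends on its predecessors. Then there is a centered Gaussian prior $f$ with full support such that*
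$$\operatorname{Cov}(\ell f,\ell'f)=\sum_i\ell(z_i)\ell'(z_i)+\sum_j\sigma_j^2\,\ell(C_j\ell'),\tag{4.3}$$
$$\operatorname{Var}\ell f\ge\frac12\Big(\sum_i\ell(z_i)^2+\sum_j\sigma_j^2\,\ell(\psi_j)^2\Big)\tag{4.4}$$
*for all continuous linear functionals $\ell,\ell'$. For every $n$, the error $E_nf$ is independent of $L_nf$, and*
$$Sf\mid L_nf\ \sim\ \mathcal N(A_nf,\sigma_n^2).$$
*If $\mathbb V$ has countable dimension, the $z_i$ can be chosen to span $\mathbb W$.*

The proofs are in Appendix B and do not use Appendix A. The freedom to decrease each $\sigma_n$ further is what allows us to make the Gauss nodes optimal.

## 5 Conclusion

We have determined which linear methods with nested, complete data are Bayes rules under one proper prior with full support. We have also constructed such priors for Simpson's rule and Gauss quadrature, whose data are not nested. Requiring a single prior separates methods that look alike at any fixed resolution: nested Galerkin hierarchies admit one, while Chebyshev interpolation and running averages do not.

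Some parts of Diaconis's program lie outside these results. Assumption 4.1 is only a sufficient condition, and we treat nonlinear methods only when they arise by stopping a linear one. Our priors are existence constructions and are not designed for efficient evaluation. It would be interesting to know whether a kernel in closed form can have the properties in Theorem 3.5.

## Appendix A. Proofs for Section 3

### A.1 Nested Data

**Proof of Theorem 3.1.** Statement 2 implies statement 1 by Fernique's theorem.

Assume statement 1. Let $\mathcal F_n:=\sigma(L_nf)$, and let $f_n:=\mathbb E[f\mid\mathcal F_n]$ be the Bochner conditional expectation. Whenever $\ker L_m\subset\ker L_n$, we have $\mathcal F_n\subset\mathcal F_m$ and hence
$$E_mf_n=\mathbb E\big[\,\mathbb E[E_mf\mid\mathcal F_m]\;\big|\;\mathcal F_n\big]=0\quad\text{almost surely.}\tag{A.1}$$
Thus $f_n\in\mathbb Z_n$ almost surely. Since $L_nf_n=L_nf$ has full support in $\mathbb R^{N_n}$, it follows that $L_n\mathbb Z_n=\mathbb R^{N_n}$.

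By completeness, $(L_n)_n$ is a continuous injection of $\mathbb B$ into $\mathbb R^{\mathbb N}$. By the Lusin–Souslin theorem, it generates the Borel $\sigma$-algebra of $\mathbb B$. The convergence theorem for conditional expectations (Hytönen et al., 2016, Theorem 3.3.2) now gives
$$f_n\to f\quad\text{in }\mathbb B\text{ almost surely.}\tag{A.2}$$
So the closure of $\bigcup_n\mathbb Z_n$ has probability one and must equal $\mathbb B$. This proves statement 3. Neither (A.1) nor (A.2) used full support.

Assume statement 3. Put $\mathbb G_0:=\mathbb Z_1$ and $\mathbb G_j:=\mathbb Z_{j+1}\cap\ker L_j$ for $j\ge1$. Each element of $\mathbb Z_{j+1}$ has the same data $L_j$ as some element of $\mathbb Z_j$, so $\mathbb Z_{j+1}=\mathbb Z_j+\mathbb G_j$. Choose a countable set with dense span in each $\mathbb G_j$, and rescale all these vectors so that their norms are summable. Lemma 2.2 with $\Gamma=\mathrm{Id}$ gives a prior $f=\sum_{j\ge0}f^{(j)}$ with full support and independent centered components $f^{(j)}\in\mathbb G_j$.

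For $j<n$ we have $E_nf^{(j)}=0$. For $j\ge n$, nestedness gives $L_nf^{(j)}=0$. Hence $E_nf$ is centered and independent of $L_nf$, which proves statement 2. ∎

**Proof of Corollary 3.2.** Here $\mathbb Z_n=\mathbb V_n$, so nested data imply recoverability by Theorem 3.1.

Conversely, let $f$ be a recovering prior with full support, and let $m<n$. Consider the $\mathbb V_m$-valued variables $U:=P_mf$ and $U':=P_mP_nf$. Since $\sigma(U)=\sigma(L_mf)$ and $P_nP_m=P_m$,
$$\mathbb E[U'\mid U]=P_mP_nP_mf=U .$$
Also $\mathbb E[U\mid L_nf]=U'$, so $\mathbb E[U\mid U']=U'$.

Fix a Euclidean norm on $\mathbb V_m$ and let $\varphi(u)=(1+|u|^2)^{1/2}$. Jensen's inequality gives $\mathbb E\varphi(U)\le\mathbb E\varphi(U')\le\mathbb E\varphi(U)<\infty$. Strict convexity then forces $U'=\mathbb E[U'\mid U]=U$ almost surely. By full support, $P_mP_n=P_m$. Therefore $\ker L_n=\ker P_n\subset\ker P_m=\ker L_m$. ∎

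### A.2 Simpson's Rule

In this subsection, *even* and *odd* refer to the reflection $x\mapsto1-x$. Let $q(x):=x(1-x)$ and $\gamma_k(x):=\cos2\pi kx$. Then $T_m\gamma_k=1$ if $m$ divides $k$, and $T_m\gamma_k=0$ otherwise. Moreover, $T_mq=\frac16-\frac1{6m^2}$.

**Proof of Theorem 3.4, part 1.** Let $\mathbb V_n$ be spanned by the odd polynomials, by $q$, and by $\gamma_0,\dots,\gamma_{n-1}$. Let $\mathbb B$ be the closure of $\mathbb V=\bigcup_n\mathbb V_n$ under locally uniform convergence on $\mathbb C$. We verify Assumption 4.1.

Simpson's rule is exact on odd functions and on quadratics, and the formula for $T_m\gamma_k$ shows that $Q_n$ is exact on $\gamma_0,\dots,\gamma_{n-1}$. This gives (a). Since $Q_n\gamma_n=-\frac13$ and $I\gamma_n=0$, we have (c).

For (b), odd data are interpolated by odd polynomials. The even data form a space of dimension $n+1$. The data of $\gamma_0,\dots,\gamma_{n-1}$ are linearly independent, being the values of Chebyshev polynomials at the $n+1$ distinct points $\cos(\pi j/n)$. The functional $T_{2n}-T_n$ depends only on the data and annihilates these functions, while $(T_{2n}-T_n)q=1/(8n^2)$. So $q$ completes a basis of the even data.

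Theorem 4.3 gives a recovering prior with full support in $\mathbb B$. It remains to show that $\mathbb V$ is dense in $C^2[0,1]$. Odd functions are $C^2$-limits of odd polynomials. If $g$ is even, then $g-g'(0)q$ has zero derivative at both endpoints, and its values and second derivatives there agree. It therefore extends to a $1$-periodic $C^2$ function. Its Fejér means are cosine polynomials and converge in $C^2$. ∎

**Proof of Theorem 3.4, part 2.** Fix $n$, and let $g\in C^3[0,1]$ satisfy $E_{mn}g=0$ for all $m\ge1$. We claim that $g'''(0)=g'''(1)$. The function
$$G(x):=\frac1n\sum_{j=0}^{n-1}g\Big(\frac{x+j}n\Big)$$
satisfies $E_mG=E_{mn}g=0$ for all $m$, and
$$G'''(1)-G'''(0)=n^{-4}\big(g'''(1)-g'''(0)\big).$$

Subtract a multiple of $q$ and a constant from the even part of $G$ to obtain $H$ with $H'(0)=0$ and $IH=0$. Then $Q_mH=0$ for all $m$. The periodic extension of $H$ is $C^2$ with a bounded, piecewise continuous third derivative. Hence $H=\sum_{k\ge1}\alpha_k\gamma_k$ with $\alpha_k=O(k^{-3})$, and
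$$t_m:=T_mH=\sum_{l\ge1}\alpha_{lm}=O(m^{-3}).$$
The equations $Q_mH=0$ give $t_m=4t_{2m}=4^jt_{2^jm}$ for all $j$. Letting $j\to\infty$ shows $t_m=0$. Möbius inversion, in which all sums converge absolutely, yields $\alpha_k=\sum_l\mu(l)t_{lk}=0$. Thus $G$ is an odd function plus a quadratic. So $G'''$ is even, which proves the claim.

Now let $f$ be a recovering prior on $\mathbb B=C^3[0,1]$. The grid of $Q_{mn}$ contains that of $Q_n$, so by (A.1) the claim applies to $f_n=\mathbb E[f\mid L_nf]$ almost surely. Along $n=2^j$ the data are nested and complete. By (A.2), $f_{2^j}\to f$ in $C^3$, and therefore $f'''(0)=f'''(1)$ almost surely.

This identity defines a proper closed subspace of $C^r[0,1]$ for every $r\ge3$. For $r\le2$, the space $C^2[0,1]$ embeds densely in $C^r[0,1]$. The last assertion of the theorem follows. ∎

### A.3 Gauss Quadrature

For a linear functional $\ell$ on polynomials, write $|\ell|_n:=\max_{0\le k<2n}|\ell(x^k)|$.

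**Lemma A.1.** *For each $n$ there are $\delta_n,b_n>0$ and a compact interval $J_n$ with the following property. Let $Q$ have at most $n$ real nodes, and suppose that $\Delta:=Q_n-Q$ satisfies $|\Delta|_n\le\delta_n$. Then*
$$|Q(\pi_n^2g)|\le b_n|\Delta|_n^2\sup_{J_n}|g|\qquad\text{for every polynomial }g .$$
*If $|\Delta|_n=0$, then $Q=Q_n$.*

*Proof.* After adding nodes of weight zero, $Q$ has nodes $t_1<\dots<t_n$. Put $p:=\prod_i(x-t_i)$ and $s:=p-\pi_n\in\Pi_{n-1}$. Let $\|\cdot\|$ be the $L^2(\nu)$ norm. The product $ps$ lies in $\Pi_{2n-1}$ and vanishes at every $t_i$. By orthogonality,
$$\|s\|^2=I(ps)=\Delta(ps)\le c\,|\Delta|_n\,\|p\|\,\|s\|,$$
where $c$ depends only on $n$ and $\nu$, by equivalence of norms in finite dimensions. If $c|\Delta|_n\le\frac12$, then $\|p\|\le\|\pi_n\|+\|s\|$ gives
$$\|s\|\le2c\,\|\pi_n\|\,|\Delta|_n .$$

The zeros of $\pi_n$ are simple. For small $\delta_n$, the $t_i$ therefore lie in fixed disjoint compact intervals around them, one in each. Let $J_n$ contain these intervals. The Lagrange polynomials $\lambda_i$ of the $t_i$ then have uniformly bounded coefficients. So the weights $Q\lambda_i=I\lambda_i-\Delta\lambda_i$ are uniformly bounded. Since $\pi_n(t_i)=-s(t_i)=O(|\Delta|_n)$, the estimate follows.

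If $|\Delta|_n=0$, then $s=0$ and the weights are $I\lambda_i$, so $Q=Q_n$. ∎

**Proof of Theorem 3.5.** The $\nu$-integrable entire functions form a Fréchet space under the seminorms $\sup_{|z|\le R}|g(z)|+\int|g|\,\mathrm d\nu$. Let $\mathbb B$ be the closure of the real polynomials in this space. It is separable and embeds continuously and densely in every $C^r[a,b]$.

Take $\mathbb V_n=\Pi_{2n-1}$, and let $L_n$ record the values *and first derivatives* at the zeros of $\pi_n$. In Assumption 4.1, condition (a) is the exactness of the Gauss rule and (b) is Hermite interpolation. Condition (c) holds because $E_n\pi_n^2=\|\pi_n\|^2>0$.

Apply Theorem 4.3 with $z_i$ spanning $\mathbb W$. The error $E_nf$ is independent of $L_nf$, and hence of the function values alone. This proves part 1 and the statements about paths and support, for every admissible choice of $(\sigma_n)$.

For part 2 we restrict this choice. By Lemma 4.2, the polynomial $h_{jn}$ vanishes to second order at each zero of $\pi_n$. So $h_{jn}=\pi_n^2g_{jn}$ for a polynomial $g_{jn}$ that does not depend on $(\sigma_n)$.

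By (4.2), each monomial of degree below $2n$ is a finite combination of the $z_i$ and of $\psi_1,\dots,\psi_{n-1}$. By (4.4) and the Cauchy–Schwarz inequality, there is $a_n>0$, depending on the variances only through $\sigma_1,\dots,\sigma_{n-1}$, such that
$$\operatorname{Var}\ell f\ge a_n|\ell|_n^2\qquad\text{for all }\ell\in\mathbb B'.\tag{A.3}$$
When choosing $\sigma_j$, we may therefore impose the finitely many additional conditions
$$\sigma_j^2\le a_j\delta_j^2,\qquad \sigma_j^2\sup_{J_n}|g_{jn}|\le2^{-j-2}\,\frac{a_n}{b_n}\quad(1\le n\le j).\tag{A.4}$$

Suppose that $Q$ has at most $n$ nodes and $\operatorname{Var}(If-Qf)\le\sigma_n^2$. Write $I-Q=E_n+\Delta$ with $\Delta=Q_n-Q$. Since $E_n$ vanishes on $\Pi_{2n-1}$, inequality (A.3) gives $a_n|\Delta|_n^2\le\sigma_n^2$. By (A.4), Lemma A.1 applies. Using (4.3), $E_nz_i=0$ and $Q_nh_{jn}=0$, we obtain
$$|\operatorname{Cov}(\Delta f,E_nf)|\le\sum_{j\ge n}\sigma_j^2\,|Q(\pi_n^2g_{jn})|\le\frac{a_n}4|\Delta|_n^2 .$$
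Together with (A.3) for $\ell=\Delta$, this yields
$$\operatorname{Var}(If-Qf)=\sigma_n^2+2\operatorname{Cov}(\Delta f,E_nf)+\operatorname{Var}\Delta f\ \ge\ \sigma_n^2+\frac{a_n}2|\Delta|_n^2 .$$
Hence $|\Delta|_n=0$, and $Q=Q_n$. ∎

### A.4 Prescribed Variances

We use the following form of the open mapping theorem (Rudin, 1991, Theorem 4.13). Let $R$ be a bounded operator between Banach spaces whose adjoint satisfies $\|R'y'\|\ge\eta\|y'\|$ for some $\eta>0$. Then every $y$ has a preimage of norm at most $2\|y\|/\eta$.

**Proof of Theorem 3.6.** For $k\ge0$, let $\mathbb B_k$ consist of the continuous functions that vanish on $Y_k$. Its dual is the space of finite signed measures on $D\setminus Y_k$. Define
$$R_k\colon\mathbb B_k\to\mathbb R\times c_0,\qquad g\mapsto\big(Ig,(E_mg)_{m>k}\big),$$
with the maximum norm on the product. Write $\|\cdot\|_F$ for total variation on a set $F$. Since $\nu$ is nonatomic, for $(a,c)\in\mathbb R\times\ell^1$ we have
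$$\|R_k'(a,c)\|=\Big|a+\sum_{m>k}c_m\Big|+\Lambda_k(c),\qquad \Lambda_k(c):=\Big\|\sum_{m>k}c_mQ_m\Big\|_{D\setminus Y_k}.$$

Choose $\theta<\frac12$ and $k_0$ such that $\theta_m\le\theta$ for $m>k_0$. Let $F_j:=Y_j\setminus Y_{j-1}$. Only rules with $m\ge j$ charge $F_j$. So for $k\ge k_0$,
$$\Lambda_k(c)\ge\sum_{j>k}\Big(|c_j|(1-\theta_j)-\sum_{m>j}|c_m|Q_m(F_j)\Big)\ge(1-2\theta)\|c\|_1 .$$
For $k<k_0$, let $c'$ be $c$ without its first entry $c_{k+1}$. Then
$$\Lambda_k(c)\ge\Lambda_{k+1}(c')\qquad\text{and}\qquad\Lambda_k(c)\ge(1-\theta_{k+1})|c_{k+1}|-\|c'\|_1 .$$
By downward induction, these finitely many $\Lambda_k$ are also bounded below by positive multiples of $\|c\|_1$. Thus the adjoints $R_k'$ are bounded below uniformly in $k$.

It follows that there are $\phi_k\in\mathbb B_k$ for $k\ge1$, with $\sup_k\|\phi_k\|_\infty<\infty$, such that $I\phi_k=1$ and $E_m\phi_k=0$ for $m>k$. For $m\le k$ we have $Q_m\phi_k=0$, so $E_m\phi_k=1$. Choose $(z_i)$ with summable norms and dense span in $\mathbb Z_1$. With independent standard normal coefficients, set
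$$f:=\sum_i\zeta_iz_i+\sum_{k\ge1}\sqrt{r_k-r_{k+1}}\;\xi_k\phi_k .$$

Since $R_0$ is onto, the map $g\mapsto(E_mg)_{m\ge1}$ from $C(D)$ to $c_0$ is onto and hence open. The preimage of the finitely supported sequences is therefore dense. This preimage is $\mathbb Z_1+\operatorname{span}\{\phi_k\}$, so Lemma 2.2 applies and gives full support.

Finally, $E_nf=\sum_{k\ge n}\sqrt{r_k-r_{k+1}}\,\xi_k$ has variance $r_n$. It is independent of $f(Y_n)$, which involves only the $\zeta_i$ and $\xi_1,\dots,\xi_{n-1}$. ∎

**Proof of Corollary 3.7.** Both proposed sequences $(r_n)$ satisfy the summability condition.

The Romberg rule on $2^n+1$ nodes has positive weights, and these rules converge for continuous integrands (Bauer et al., 1963). The nodes added at stage $n$ occur only in $T_{2^n}$, where they have total weight $\frac12$. The coefficient of $T_{2^n}$ in the Romberg rule is $\prod_{j=1}^n(1-4^{-j})^{-1}\ge\frac43$. Hence $\theta_n\le\frac13$.

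The Gauss–Legendre rules are also positive and convergent. The weights of the $m$-point rule are $O(1/m)$ uniformly, by the separation theorem and Bruns's inequalities (Szegő, 1975, Theorems 3.41.1 and 6.21.2). It remains to count old nodes. Deng (2026) has announced a proof that distinct Legendre polynomials share no nonzero root. A weaker statement suffices here, and it follows from a Newton polygon argument of the kind used by Holt (1912) and Wahab (1952).

Let $m\ge2$, and let $p$ be the smallest prime above $m$, so that $p<2m$. For $n\le m$, the Legendre polynomial of degree $n$, evaluated at $2y+1$, equals
$$\sum_{k=0}^n\frac{(n+k)!}{(n-k)!\,k!^2}\,y^k .$$
The $k$-th coefficient has $p$-adic valuation $0$ if $n+k<p$, and $1$ otherwise. If $2n<p$, all roots have valuation $0$. Otherwise the Newton polygon shows that $p-n-1$ roots have valuation $0$ and the others have valuation $-1/(2n-p+1)$.

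This nonzero valuation determines $n$. Hence at most $p-m-1<m$ nodes of $Q_m$ occur in earlier rules. So $\theta_m<1$, and $\theta_m=O((p-m)/m)\to0$ by the prime number theorem. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 4.2.** By (4.1), the initial tensor satisfies $CE_n=\psi_n$ and $CE_i=0$ for $i>n$. So the assertions about $h_{ni}$ hold initially for all $i\ge n$.

The tensor subtracted at step $m$ is symmetric and lies in $\mathbb V_{m+1}\otimes\mathbb V_{m+1}\subset\mathbb V_n\otimes\mathbb V_n$. By condition (a), it leaves $CE_i$ unchanged for $i>m$. Since $E_m\psi_m=1$ and $E_mP_mg=0$, the new value of $CE_m$ is
$$g-P_mg-(E_mg)\psi_m .$$
This vector is annihilated by both $L_m$ and $E_m$, and later steps do not alter it. ∎

**Proof of Theorem 4.3.** Let $p_1\le p_2\le\cdots$ be seminorms defining the topology of $\mathbb B$. Write each $D_n$ as a finite sum of elementary tensors, and decompose their factors according to (4.2). This produces countably many vectors in $\mathbb W$. Choose a sequence $(z_i)$ in $\mathbb W$ that contains them and has dense span in $\mathbb W$. If $\mathbb V$ has countable dimension, include an algebraic basis of $\mathbb W$. Rescale by nonzero factors so that $p_i(z_i)\le2^{-i}$.

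Let $(\beta_a)$ be the family consisting of all $z_i$ and all $\sigma_j\psi_j$. Once $\sigma_1,\dots,\sigma_{n-1}$ are fixed, we can write
$$D_n=\sum_{a,b}M^{(n)}_{ab}\,\beta_a\otimes\beta_b .$$
Here $M^{(n)}$ is symmetric, has finitely many nonzero entries, and involves only the $z_i$ and the $\sigma_j\psi_j$ with $j<n$. The threshold for $\sigma_n$ is given by the conditions
$$\sigma_n^2\sum_{a,b}|M^{(n)}_{ab}|\le2^{-n-1},\qquad \sigma_n\,p_n(\psi_n)\le2^{-n}.$$

Set $\Gamma:=\mathrm{Id}+\sum_n\sigma_n^2M^{(n)}$. The absolute values of the entries of $\Gamma-\mathrm{Id}$ sum to at most $\frac12$, so $\frac12\mathrm{Id}\preceq\Gamma\preceq\frac32\mathrm{Id}$. The $\beta_a$ are summable in every continuous seminorm, and their span is dense by (4.2). Lemma 2.2 therefore gives a centered Gaussian prior with full support that satisfies (4.4). Its covariance series converges absolutely. Regrouping it by means of $C_n=\psi_n\otimes\psi_n+D_n$ gives (4.3).

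Since $E_nz_i=0$ for all $i$, equation (4.3) and Lemma 4.2 yield
$$\operatorname{Cov}(\ell f,E_nf)=\sum_{j\ge n}\sigma_j^2\,\ell(h_{jn}).$$
This vanishes when $\ell$ is a component of $L_n$, and it equals $\sigma_n^2$ when $\ell=E_n$. So $E_nf\sim\mathcal N(0,\sigma_n^2)$ is independent of $L_nf$. The posterior formula follows from $Sf=A_nf+E_nf$. ∎
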